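\documentclass[reqno]{amsart}

\usepackage{amsthm,amsmath,amsfonts,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{lemma}[definition]{Lemma}
\numberwithin{equation}{section}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title[Energy-Preserving Iteration for Gauss Integrators of Arbitrary Order]{Global Convergence of an Energy-Preserving Iteration\\ for Gauss Collocation Integrators of Arbitrary Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the iteration that solves the equations of the $s$-stage Gauss integrator for a Poisson system $\dot y=J(y)Qy$, $Q>0$, by freezing the skew-symmetric matrix $J$ at the previous stage values. All its iterates have the exact energy. If $J(\cdot)Q$ has Lipschitz constant $L$ and the linear subproblems are solved exactly, we prove convergence from every starting vector for step sizes with $hL\|y_0\|_Q<\Lambda_s$, where the best possible constants satisfy $\Lambda_1=2$, $\inf_s\Lambda_s>0$ and $\Lambda_s=\log s+\mathcal{O}(\log\log s)$ as $s\to\infty$. Neither the dimension nor the norm of $J$ enters. This extends a theorem of Maier, Marheineke and Frommer from the midpoint rule to all orders. The leading term $\log s$ is also the threshold beyond which the collocation equations can have several solutions. The proof rests on estimates for the internal stability functions and the resolvent of the Gauss methods that are uniform in both the order and the stiffness.
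\end{abstract}
\maketitle

\noindent
{\sc Keywords.} Poisson system; Gauss collocation; Fixed-point iteration; Pad\'e approximation; Internal stability; Step size restriction\\
{\sc AMS-Classification.} 47J25; 65L04; 65L06; 65P10

\section{Introduction}

The subject of this article is the solution of the non-linear equations that Gauss collocation produces for a Poisson system
\begin{equation}\label{eq:poisson}
\dot y=J(y)Qy,\qquad y(0)=y_0\in\R^n .
\end{equation}
Here $Q=Q^T>0$ and $J(y)^T=-J(y)$ for all $y$; as in \cite{MMF}, the Jacobi identity is not required. The energy $\mathcal H(y)=\frac12\|y\|_Q^2=\frac12y^TQy$ is constant along solutions, and the $s$-stage Gauss integrator, which has order $2s$, inherits this property \cite{Cooper,HLW}. An iterative solver that is stopped early will in general destroy it. One therefore wants solvers whose iterates all have the correct energy and which converge for large steps $h$. If \eqref{eq:poisson} comes from a partial differential equation, $J$ typically has a constant part of very large norm, so the step size restriction should involve only the Lipschitz constant $L$ of $J(\cdot)Q$.

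For the midpoint rule ($s=1$), Maier, Marheineke and Frommer \cite[Theorem~7]{MMF} obtain exactly this. Their fixed-point iteration is built on the Cayley transform, preserves the energy, and converges from any starting vector if $hL\|y_0\|_Q<2$. For $s>1$ they treat constant $J$, by a Krylov method in the $Q$-inner product; see also \cite{CL}. The natural iteration for general $s$ freezes $J$ at the previous stage values. It appears in the work of Sato, Miyatake and Butcher \cite{SMB}, who prove that it preserves the energy, even for indefinite $Q$. Their convergence result \cite[Theorem~4.1]{SMB} restricts $h$ in terms of the norm of $J$ and of the error of the starting vector. For a fixed method, estimates that do not depend on the stiffness are classical in the theory of Runge--Kutta equations \cite{CHS,Dekker,HW}, and internal stability of collocation methods is studied in \cite{DL}. For continuous Galerkin time stepping, Holm and Wihler \cite{HolmWihler} give a contraction condition that is independent of the degree, but it involves the Lipschitz constant of the entire vector field.

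We prove global convergence under a condition that is uniform in the stiffness and in the order at the same time, and we determine its asymptotically optimal form. Let $\Lambda_s$ be the largest constant with the following property: for every system \eqref{eq:poisson} in any dimension, with $J(\cdot)Q$ globally $L$-Lipschitz and $hL\|y_0\|_Q<\Lambda_s$, the iteration with exact linear solves converges from all starting vectors to one and the same limit. We show that $\Lambda_1=2$, that $\Lambda_s$ is bounded below by a positive absolute constant, and that
\begin{equation}\label{eq:main}
\log s-43\log\log s\;\le\;\Lambda_s\;\le\;\log s+5\log\log s
\end{equation}
for all sufficiently large $s$, where $\log$ is the natural logarithm. Thus any given step size becomes admissible when the order is high enough, and the order required does not depend on the stiffness. The upper bound comes from systems whose collocation equations have two solutions. The lower bounds have a version for locally Lipschitz $J$. Estimate \eqref{eq:main} is an asymptotic statement, and our proof needs $s$ to be very large. For small $s$ we give a separate explicit bound.

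Section~\ref{sec:gauss} collects energy identities for linear collocation problems and applies them to Pad\'e approximations. Section~\ref{sec:resolvent} shows that the solution operator of Gauss collocation is close to a Volterra operator, uniformly in the stiffness. Section~\ref{sec:nonlinear} contains the convergence theorem, the proof of its sharpness, and a discussion of inner and Newton-like iterations.

\section{Gauss collocation and Pad\'e approximations}\label{sec:gauss}

We abbreviate the $Q$-inner product by $\langle\cdot,\cdot\rangle$, and the $Q$-norm of vectors and the induced norm of matrices by $|\cdot|$. Both are extended to $\mathbb C^n$. The Lie algebra $\mathfrak g_Q=\{S:QS+S^TQ=0\}$ consists of the skew-adjoint matrices and contains every $J(y)Q$. The letters $C,c$ denote positive absolute constants that may change from line to line, and $x_+=\max(x,0)$.

A time step is mapped to $[-1,1]$. Let $\mathbb P_s$ be the polynomials of degree at most $s$, and let $P$ be the Legendre polynomial of degree $s$ with $P(1)=1$. Its zeros are $t_1<\dots<t_s$ and the Gauss weights are $w_1,\dots,w_s$, so that $\sum_iw_i=2$. We put
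\[
N=s(s+1),\qquad W=(1-t^2)P',\qquad i^*=s+1-i .
\]
Then $W'=-NP$, $t_{i^*}=-t_i$ and $w_{i^*}=w_i$. For a polynomial $u$ we write $u_i=u(t_i)$. The \emph{$P$-coefficient} of $u\in\mathbb P_s$ is the value $a$ with $u-aP\in\mathbb P_{s-1}$. For a tuple $Z=(Z_1,\dots,Z_s)$ of scalars, vectors or matrices, let
\[
\|Z\|_2^2=\sum_iw_i|Z_i|^2,\qquad \|Z\|_\infty=\max_i|Z_i| .
\]
We need the following classical facts. See \cite[Theorem~3.41.1, \S15.3]{Szego} for (i), \cite[Theorem~7.32.2]{Szego} for (ii), and the formulas for spherical Bessel functions in \cite[\S10.49(i),(iv)]{DLMF} for (iii).

\begin{proposition}\label{prop:classical}
\begin{itemize}
\item[(i)] Gauss quadrature is exact on $\mathbb P_{2s-1}$. We have $w_i=2(1-t_i^2)/W_i^2\le C/s$, and $\big|\sum_{t_i\in I}w_i-|I|\big|\le C/s$ for every interval $I\subset[-1,1]$.
\item[(ii)] On $(-1,1)$ we have $|P|\le1$, $|P|\le C(N(1-t^2))^{-1/4}$ and $|W|\le C(N(1-t^2))^{1/4}$.
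\item[(iii)] The function $\Theta(\tau)=\sum_{k=0}^s\frac{(s+k)!}{2^kk!(s-k)!}\tau^{-k}=\sum_{k=0}^s P^{(k)}(1)\tau^{-k}$ satisfies, for $\omega>0$,
\[
|\Theta(\ii\omega)|^2=\sum_{k=0}^s\alpha_k,\qquad
\alpha_k=\pi_k\prod_{l=0}^{k-1}\frac{N-l(l+1)}{\omega^2},\qquad \pi_k=4^{-k}\binom{2k}{k},
\]
where $c\le\pi_k\sqrt{k+1}\le C$.
\end{itemize}
\end{proposition}

Each step of our iteration is a linear collocation problem of the form
\begin{equation}\label{eq:lin}
u\in\mathbb P_s,\qquad u(-1)=y,\qquad u'(t_i)=S_iu_i+g_i\quad(i=1,\dots,s).
\end{equation}
Part (i) of the next lemma is Dekker's coercivity estimate for Gauss methods; see \cite{Dekker} and \cite[Section~IV.14]{HW}. The first identity in (ii) is the conservation of quadratic invariants, and the second is a form of Fej\'er's formula for Hermite interpolation at the Legendre nodes. We include the short proofs.

\begin{lemma}\label{lem:lin}
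Let $S_1,\dots,S_s$ be skew-adjoint. Then \eqref{eq:lin} has a unique solution, and the following holds.
\begin{itemize}
\item[(i)] If $y=0$, then $\|(u_i/(1+t_i))_i\|_2\le\|((1-t_i)g_i)_i\|_2$. In particular $\|u\|_2\le4\|g\|_2$.
\item[(ii)] If $g=0$, then $|u(1)|=|y|$ and $\|u\|_2^2=2|y|^2-2|a|^2$, where $a$ is the $P$-coefficient of $u$.
\item[(iii)] If $y=0$, then $\langle u(1),v(1)\rangle=\sum_iw_i\langle g_i,v_i\rangle$ for every $v\in\mathbb P_s$ with $v'(t_i)=S_iv_i$ for all $i$. Moreover, $|u(1)|\le\sqrt2\|g\|_2$.
\end{itemize}
\end{lemma}

\begin{proof}
For (i), write $u=(1+t)v$ with $v\in\mathbb P_{s-1}$. The polynomial $(1-t)\Re\langle u',v\rangle=(1-t)|v|^2+\frac12(1-t^2)(|v|^2)'$ lies in $\mathbb P_{2s-1}$ and has integral $\int_{-1}^1|v|^2=\|v\|_2^2$. Quadrature gives $\|v\|_2^2\le\sum_iw_i(1-t_i)\Re\langle g_i,v_i\rangle$, and (i) follows. This implies uniqueness, hence existence. Note that only $\Re\langle S_ix,x\rangle\le0$ was used.

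For (ii), the polynomial $\psi=|u|^2-|a|^2P^2$ lies in $\mathbb P_{2s-1}$, with $\psi(t_i)=|u_i|^2$ and $\psi'(t_i)=0$. Quadrature of $\psi'$ and of $(t\psi)'$ gives $\psi(1)=\psi(-1)$ and $\psi(1)+\psi(-1)=\|u\|_2^2$.

The identity in (iii) is the quadrature of $\langle u,v\rangle'$. By (ii), the map $v(-1)\mapsto v(1)$ is a linear isometry. We may therefore choose $v(1)=u(1)$, and then $\|v\|_2\le\sqrt2|u(1)|$ yields the bound.
\end{proof}

If $g=0$ and $S_i=\frac12A$ for all $i$, then $u(1)=\mathcal R_s(A)y$, where $\mathcal R_s$ is the diagonal Pad\'e approximation of the exponential \cite{HW}. The Lipschitz constants for $\mathcal R_s$ in \cite[Theorem~4]{MMF} are derived from partial fractions; for $s=2$, for instance, one gets $8/3$. Lemma~\ref{lem:lin} gives the optimal value.

\begin{corollary}
For all $s$ and all $A,B\in\mathfrak g_Q$ we have $|\mathcal R_s(A)-\mathcal R_s(B)|\le|A-B|$.
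\end{corollary}

\begin{proof}
Let $u,v$ be the solutions belonging to $A,B$ with initial value $y$. Then $u-v$ solves \eqref{eq:lin} with zero initial value and $g_i=\frac12(A-B)v_i$. Apply parts (iii) and (ii) of Lemma~\ref{lem:lin}.
\end{proof}

No smaller constant is possible for $n\ge2$, since $\mathcal R_s'(0)=1$.

\section{Resolvent estimates}\label{sec:resolvent}

We now consider the scalar problem \eqref{eq:lin} with $S_i=z$, which is uniquely solvable for $\Re z\le0$. Let $D\in\R^{s\times s}$ map $(u_i)_i$ to $(u'(t_i))_i$ for $u\in\mathbb P_s$ with $u(-1)=0$. We set
\[
R(z)=(D-zI)^{-1},\qquad G_{ij}(z)=R_{ij}(z)/w_j .
\]
Let $r(t;z)$ be the solution for $y=1$ and $g=0$, let $a(z)$ be its $P$-coefficient, and let $\varphi(z)=r(1;z)$. The $r_i(z)=r(t_i;z)$ are the internal stability functions, and the general solution is
\begin{equation}\label{eq:voc}
u_i=r_i(z)y+\sum_jw_jG_{ij}(z)g_j .
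\end{equation}
All these functions are rational in $z$ with real coefficients. A dot denotes $\partial/\partial z$ from now on, and a prime denotes $\partial/\partial t$.

\subsection{Internal stability}

Since $r'-zr\in\mathbb P_s$ vanishes at the nodes,
\begin{equation}\label{eq:rode}
r'-zr=-zaP .
\end{equation}
For $z\neq0$ this gives $r=a\sum_kz^{-k}P^{(k)}$, and evaluation at $t=-1$ shows that
\begin{equation}\label{eq:a}
1/a(z)=(-1)^s\Theta(-z).
\end{equation}
Uniqueness implies the reflection formula
\begin{equation}\label{eq:refl}
r(-t;z)=\varphi(z)\,r(t;-z).
\end{equation}
The polynomial $\dot r$ solves \eqref{eq:lin} with $y=0$ and $g_i=r_i$. Hence Lemma~\ref{lem:lin} yields
\begin{equation}\label{eq:phi}
|\varphi|=1,\qquad |a|\le1,\qquad \dot\varphi/\varphi=\|r\|_2^2=2-2|a|^2\qquad\text{for }z\in\ii\R .
\end{equation}

\begin{lemma}\label{lem:a}
Let $z=\ii\omega$ with $\omega>0$, and put $b=\sqrt N/\omega$, $\Delta=\max(1-b,N^{-1/3})$ and $\kappa=\Re(z\dot a/a)$. Then
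\begin{itemize}
\item[(i)] $\Re(\dot a/a)=1-|a|^2$ and $|a|\le C\Delta^{1/4}$.
\item[(ii)] $\max(\kappa,\omega|a|^2)\ge c\sqrt s$, and $\kappa\ge s/4$ if $\omega\le s/2$.
\end{itemize}
\end{lemma}

\begin{proof}
Comparing $P$-coefficients in \eqref{eq:refl} gives $\varphi(z)=(-1)^sa(z)/a(-z)$. Thus $\dot\varphi/\varphi=2\Re(\dot a/a)$, and the first claim follows from \eqref{eq:phi}.

By \eqref{eq:a} we have $|a|^{-2}=\sum_k\alpha_k$, where $\alpha_k=\pi_kb^{2k}\prod_{l<k}(1-l(l+1)/N)$. With $K=\lfloor N^{1/3}\rfloor\in[1,s]$,
\begin{equation}\label{eq:prod}
\prod_{l<K}\Big(1-\frac{l(l+1)}N\Big)\ge1-\frac{K^3}{3N}\ge\frac23 .
\end{equation}
If $k\le1/(4\Delta)$, then $k\le K$ and $b^{2k}\ge1-2k\Delta\ge\frac12$, so $\alpha_k\ge\pi_k/3$. Summation gives $|a|^{-2}\ge c\Delta^{-1/2}$, which completes (i).

For (ii), observe that $\kappa=\omega\frac{d}{d\omega}\log|a|=\sum_kk\alpha_k/\sum_k\alpha_k$. If $b\le1$, then $|a|^{-2}\le\sum_{k\le s}\pi_k\le C\sqrt s$, so $\omega|a|^2\ge c\sqrt s$. If $b\ge1$, then \eqref{eq:prod} gives $\alpha_{k'}/\pi_{k'}\ge\frac23\alpha_k/\pi_k$ for $k\le K/2<k'\le K$. Hence $\sum_{k>K/2}\alpha_k\ge c\sum_{k\le K/2}\alpha_k$, and $\kappa\ge cK\ge c\sqrt s$. Finally, let $\omega\le s/2$. For $k\le s/2$ we have
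\[
\frac{\alpha_{k+1}}{\alpha_k}=\frac{2k+1}{2k+2}\cdot\frac{N-k(k+1)}{\omega^2}\ge\frac32 .
\]
So the $\alpha_k$ increase up to the index $\lfloor s/2\rfloor+1$, and their mean index $\kappa$ is at least $s/4$.
\end{proof}

The internal stability functions can exceed $1$ in modulus. The next result shows that they stay bounded as $s\to\infty$ and that the excess is small on average. The proof is a stationary phase estimate in the manner of van der Corput.

\begin{theorem}\label{thm:internal}
There is an absolute constant $\rho\ge1$ such that, for all $s$ and all $z\in\ii\R$,
\begin{itemize}
\item[(i)] $|r(t;z)|\le\rho$ for $t\in[-1,1]$,
\item[(ii)] $\sum_iw_i(|r_i(z)|-1)_+^2\le Cs^{-1/8}$.
\end{itemize}
\end{theorem}

\begin{proof}
Since $r(t;0)=1$ and $r(t;\bar z)=\overline{r(t;z)}$, we may assume $z=\ii\omega$ with $\omega>0$. By \eqref{eq:refl}, $|r|$ is even in $t$, so it suffices to consider $t\in[-1,0]$. There $\xi=\sqrt{1-t^2}$ increases from $0$ to $1$, and $|t|\,dt=\xi\,d\xi$. Take $b,\Delta$ from Lemma~\ref{lem:a}, and put $b_0=\min(b,1)$ and $\chi=e^{-z(1+t)}r$. Then $|\chi|=|r|$, $\chi(-1)=1$ and, by \eqref{eq:rode}, $\chi'=-zae^{-z(1+t)}P$.

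Let $d=N+z^2(1-t^2)=\omega^2(b^2-\xi^2)$ and $U=z(1-t^2)P+W$. Where $d\neq0$, differentiation and $W'=-NP$ give
\[
e^{-zt}P=-\Big(e^{-zt}\frac Ud\Big)'+e^{-zt}\,\frac{2zt\,(zW-NP)}{d^2}.
\]
Proposition~\ref{prop:classical}(ii) shows that $|U|\le C\omega N^{-1/4}\xi^{1/2}(b+\xi)$ and $|zW-NP|\le C\omega N^{1/4}\xi^{-1/2}(b+\xi)$. Consequently,
\[
\Big|\frac{zU}d\Big|\le\frac{CN^{-1/4}\xi^{1/2}}{|b-\xi|},\qquad
\Big|\frac{2z^2t(zW-NP)}{d^2}\Big|\,dt\le\frac{CN^{-1/4}\,b\,\xi^{1/2}}{(b+\xi)(b-\xi)^2}\,d\xi .
\]
We have $\xi^{1/2}\le b_0^{1/2}+|b-\xi|^{1/2}$ and $b\xi^{1/2}/(b+\xi)\le b_0^{1/2}$. So on any interval where $|\xi-b|\ge\eta>0$, two values of $\chi$ differ by at most
\begin{equation}\label{eq:outer}
C|a|N^{-1/4}\big(b_0^{1/2}\eta^{-1}+\eta^{-1/2}\big).
\end{equation}
On the interval where $|\xi-b|\le\eta$ we integrate $|\chi'|=\omega|a||P|$ directly. There two values of $\chi$ differ by at most
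\begin{equation}\label{eq:inner}
C|a|\frac{N^{1/4}}{b}\int_{[0,1]\cap[b-\eta,b+\eta]}\frac{\xi^{1/2}\,d\xi}{\sqrt{1-\xi}}
\le C|a|\frac{N^{1/4}}{b_0}\cdot\frac{(b_0+\eta)^{1/2}\,\eta}{\max(1-b,\eta)^{1/2}} .
\end{equation}

To prove (i), first let $\omega\le2N$, so that $b_0\ge\frac12N^{-1/2}$. Choose $\eta=b_0^{1/2}\Delta^{1/4}N^{-1/4}$. Then $\eta\le\sqrt2\,b_0$. Also $\max(1-b,\eta)\ge c\Delta$: this is clear if $\Delta=1-b$, and otherwise $b_0\ge1-2^{-1/3}$ and $\eta=b_0^{1/2}\Delta$. Hence \eqref{eq:outer} and \eqref{eq:inner} are both at most $C|a|\Delta^{-1/4}$, which is bounded by Lemma~\ref{lem:a}(i). At most three such intervals cover $[-1,0]$, so $|\chi|\le C$. If $\omega>2N$, we use $r=aP+r'/z$ and Markov's inequality $\max|r'|\le s^2\max|r|$ on $[-1,1]$. They give $\max|r|\le1+\frac12\max|r|$.

To prove (ii), choose $\eta=N^{-1/8}$, so that \eqref{eq:outer} is at most $C\eta$. Then $|r|=1+\mathcal O(\eta)$ where $\xi\le b-\eta$, and $|r|=|r(0;z)|+\mathcal O(\eta)$ where $\xi\ge b+\eta$. Let $m$ be the total weight of the nodes in the latter set. The rest of $[-1,1]$ consists of at most two intervals of length $\mathcal O(\eta^{1/2})$, whose nodes have total weight $\mathcal O(s^{-1/8})$. Using (i), we obtain
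\begin{align*}
\sum_iw_i(|r_i|^2-1)&=m\,(|r(0;z)|^2-1)+\mathcal O(s^{-1/8}),\\
\sum_iw_i(|r_i|^2-1)_+&=m\,(|r(0;z)|^2-1)_++\mathcal O(s^{-1/8}).
\end{align*}
The first sum is non-positive by \eqref{eq:phi}, so the second is $\mathcal O(s^{-1/8})$. Finally, $(x-1)_+^2\le(x^2-1)_+$ for $x\ge0$.
\end{proof}

\subsection{The resolvent kernel}

We begin with three consequences of the exactness of the quadrature.

\begin{lemma}\label{lem:G}
We have $G_{ij}=G_{j^*i^*}$. For $z\in\ii\R$ and $\sigma>0$,
\[
G_{ij}(z)+\overline{G_{ji}(z)}=r_i(z)\overline{r_j(z)},\qquad
\sum_jw_j|G_{ij}(z-\sigma)|^2\le\frac{\rho^2}{2\sigma}.
\]
\end{lemma}

\begin{proof}
If $u,v\in\mathbb P_s$ vanish at $-1$, the quadrature of $(u(t)v(-t))'$ gives $\sum_iw_i(Du)_iv_{i^*}=\sum_iw_iu_i(Dv)_{i^*}$. The same symmetry then holds for $R(z)$, which is the first claim.

Let $u^j$ solve \eqref{eq:lin} with $y=0$ and $g_i=\delta_{ij}/w_j$, so that $u^j_i=G_{ij}$. For $\Re z\le0$, the quadrature of $(u^j\overline{u^i})'$ gives
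\[
u^j(1)\overline{u^i(1)}=G_{ij}+\overline{G_{ji}}+2\Re z\sum_kw_kG_{kj}\overline{G_{ki}} .
\]
For $z\in\ii\R$, Lemma~\ref{lem:lin}(iii) shows $u^j(1)=\varphi\overline{r_j}$, and the second claim follows. For $i=j$, the last display gives $\sigma\sum_kw_k|G_{kj}(z-\sigma)|^2\le\Re G_{jj}(z-\sigma)$. The function $\Re G_{jj}$ is bounded and harmonic in the left half plane, with boundary values $\frac12|r_j|^2\le\frac12\rho^2$. This bounds the columns of $G$, and the first claim turns columns into rows.
\end{proof}

The kernel of the differential equation $u'=zu+g$ is causal, whereas $G_{ij}$ need not vanish for $i<j$. To control these entries we use that the commutator of $D$ with $T=\operatorname{diag}(t_i)$ differs from the identity by a matrix of rank one. Relations of this kind are familiar from Calogero's work on differentiation matrices \cite{Calogero}. Put
\[
p_i=(1+t_i)P'(t_i),\qquad q(z)=R(z)p .
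\]

\begin{lemma}\label{lem:odes}
We have $q_i(0)=W_i/s$, and the following identities hold:
\begin{align}
\frac{d}{dz}\big(e^{z(t_j-t_i)}G_{ij}\big)&=\tfrac12(-1)^{s-1}e^{z(t_j-t_i)}q_iq_{j^*},\label{eq:Gode}\\
aq_i&=\dot r_i-(1+t_i)r_i,\label{eq:qr}\\
z\big(\dot q_i+(1-t_i-\dot a/a)q_i\big)&=-W_i .\label{eq:qode}
\end{align}
\end{lemma}

\begin{proof}
Let $u\in\mathbb P_s$ with $u(-1)=0$. Evaluating the partial fraction decomposition of $u/P$ at $-1$ shows that the $P$-coefficient of $u$ is $\tilde p^Tu=\sum_j\tilde p_ju_j$, where
\[
\tilde p_j=1/p_j=\tfrac12(-1)^{s-1}w_jp_{j^*}.
\]
The polynomial $tu-(\tilde p^Tu)(1+t)P$ lies in $\mathbb P_s$, vanishes at $-1$ and has nodal values $t_iu_i$. Differentiating it at the nodes gives $DT-TD=I-p\tilde p^T$. Since $\dot R=R^2$, we conclude that
\begin{equation}\label{eq:comm}
TR-RT=\dot R-q\,\tilde p^TR .
\end{equation}
By the symmetry in Lemma~\ref{lem:G}, $(\tilde p^TR)_j=\frac12(-1)^{s-1}w_jq_{j^*}$. The entries of \eqref{eq:comm} thus give \eqref{eq:Gode}.

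The polynomial $\psi=\dot r-(1+t)(r-aP)\in\mathbb P_s$ vanishes at $-1$ and satisfies $\psi'(t_i)-z\psi_i=ap_i$. Hence $\psi_i=aq_i$, which is \eqref{eq:qr}. Because $r-aP=r'/z$, the $P$-coefficient of $\psi$ is $\dot a-sa/z$. Therefore $\tilde p^Tq=\dot a/a-s/z$.

Finally, $W+s(1+t)P$ lies in $\mathbb P_s$ and vanishes at $-1$. At the nodes it has values $W_i=(1-t_i)p_i$ and derivatives $sp_i$. Thus $D(I-T)p=sp$, that is, $(I-T)p=sq-zR(I-T)p$. For $z=0$ this gives $q_i(0)=W_i/s$. By \eqref{eq:comm}, $R(I-T)p=(I-T)q+\dot q-(\tilde p^Tq)q$. Inserting this and the value of $\tilde p^Tq$ yields \eqref{eq:qode}.
\end{proof}

The functions $q_i$ are small on the left half of the interval. We prove this by evaluating \eqref{eq:qode} at a point of maximal modulus, as in Jack's lemma \cite{Jack}.

\begin{lemma}\label{lem:q}
Let $q_i^{\max}=\sup_{\Re z\le0}|q_i(z)|$. Then $q_i^{\max}\le C$ for all $i$, and $q_i^{\max}\le C/(\sqrt s\,|t_i|)$ if $t_i<0$.
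\end{lemma}

\begin{proof}
The function $q_i$ is analytic on the closed left half plane and vanishes at infinity. So the supremum is attained at some $z=\ii\omega$ with $\omega\ge0$. Let $t_i\le0$, and recall that $|W_i|\le C\sqrt s$. If $\omega=0$, then $q_i^{\max}=|W_i|/s$, and both bounds hold.

Let $\omega>0$. At $z$, the derivative of $\log|q_i|$ vanishes in the imaginary direction and is non-negative in the real direction. Hence $\dot q_i/q_i$ is real and non-negative. By \eqref{eq:qode} and Lemma~\ref{lem:a}(i), the number $-W_i/q_i$ has real part $-\kappa$ and imaginary part at least $\omega(|t_i|+|a|^2)$. Distinguishing $\omega\le s/2$ from $\omega>s/2$, Lemma~\ref{lem:a}(ii) gives $|W_i/q_i|\ge c\max(\sqrt s,s|t_i|)$. This settles the case $t_i\le0$.

For the remaining nodes we insert $r_{i^*}(z)=\varphi(z)r_i(-z)$ into \eqref{eq:qr} and use \eqref{eq:phi}. For $z\in\ii\R$ we get
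\[
a(z)q_{i^*}(z)=-\varphi(z)\big(2|a(z)|^2r_i(-z)+a(-z)q_i(-z)\big).
\]
Since $0<|a(z)|=|a(-z)|\le1$ for $z\ne0$, it follows that $q_{i^*}^{\max}\le2\rho+q_i^{\max}$.
\end{proof}

\subsection{Approximate causality}\label{sec:causal}

In this subsection $s$ exceeds a sufficiently large absolute constant, and
\begin{equation}\label{eq:mu}
\mu=\tfrac12\log s-21\log\log s .
\end{equation}
Let $\theta_{ij}$ equal $1$, $\frac12$ or $0$ according as $j<i$, $j=i$ or $j>i$. For $z\in\ii\R$ we define
\begin{equation}\label{eq:F}
\hat r_i=\frac{r_i}{\max(1,|r_i|)},\qquad F_{ij}=G_{ij}-\theta_{ij}\,r_i\overline{\hat r_j}.
\end{equation}

\begin{theorem}\label{thm:causal}
There is $\varepsilon\le C\mu^{-7}$ such that, for all $z\in\ii\R$, all $\nu\in[0,\mu]$ and all $i$,
\[
\sum_jw_j|r_j-\hat r_j|^2\le\varepsilon^2,\qquad \sum_jw_je^{2\nu(t_j-t_i)}|F_{ij}|^2\le\varepsilon^2 .
\]
\end{theorem}

\begin{proof}
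The first bound follows from Theorem~\ref{thm:internal}(ii). It also controls the contribution of $\theta_{ij}r_i\overline{(r_j-\hat r_j)}$ to $F_{ij}$. By Lemma~\ref{lem:G}, the remaining part $G_{ij}-\theta_{ij}r_i\overline{r_j}$ equals $G_{ij}$ for $j>i$, $\ii\,\Im G_{ii}$ for $j=i$, and $-\overline{G_{ji}}=-\overline{G_{i^*j^*}}$ for $j<i$. Since $i^*<j^*$ in the last case, it suffices to prove for all $i$ that
\begin{equation}\label{eq:Gamma}
\Big(\sum_{j\ge i}w_j\Gamma_{ij}^2\Big)^{1/2}\le C(\log s)^{-7},\qquad\text{where }\Gamma_{ij}=e^{\mu(t_j-t_i)}|G_{ij}(z)| .
\end{equation}
Let $\sigma=(\log s)^{14}\ge\mu$ and $m_i=e^{-\mu t_i}q_i^{\max}$. Integrating \eqref{eq:Gode} from $z-\sigma$ to $z$ gives
\[
\Gamma_{ij}\le|G_{ij}(z-\sigma)|+\tfrac12\sigma\,m_im_{j^*}\qquad(j\ge i).
\]
By Lemma~\ref{lem:q}, $m_i\le C$ if $t_i\ge-s^{-1/8}$. If $t_i<-s^{-1/8}$, the convexity of $x\mapsto e^{\mu x}/x$ on $[s^{-1/8},1]$ shows that
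\[
m_i\le Cs^{-1/2}\max(s^{1/8},e^\mu)\le C(\log s)^{-21}.
\]
For $j\ge i$ we therefore have $m_im_{j^*}\le C(\log s)^{-21}$ unless $-s^{-1/8}\le t_i\le t_j\le s^{-1/8}$. These exceptional $j$ have total weight at most $Cs^{-1/8}$, and $m_im_{j^*}\le C$ for them. With Lemma~\ref{lem:G}, the left-hand side of \eqref{eq:Gamma} is at most
\[
\rho(2\sigma)^{-1/2}+C\sigma\big((\log s)^{-21}+s^{-1/16}\big)\le C(\log s)^{-7}.\qedhere
\]
\end{proof}

We return to matrices. Any $S_0\in\mathfrak g_Q$ has an orthonormal basis of eigenvectors with imaginary eigenvalues, so $f(S_0)$ is defined for every function $f$ on $\ii\R$. If $\sum_jw_j|f_j|^2\le\delta^2$ on $\ii\R$, then expansion in this basis gives
\begin{equation}\label{eq:transfer}
\Big|\sum_jw_jf_j(S_0)g_j\Big|\le\delta\|g\|_2,\qquad \|(f_j(S_0)y)_j\|_2\le\delta|y| .
\end{equation}
Solutions of $u'=S(t)u+g$ with skew-adjoint $S(t)$ obey $|u(t)|\le|u(-1)|+\int_{-1}^t|g|$. We now show that the Gauss stages satisfy almost the same inequality, provided the $S_i$ are moderate perturbations of a single, arbitrarily large matrix.

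\begin{proposition}\label{prop:volterra}
Let $S_0,B_1,\dots,B_s\in\mathfrak g_Q$ with $\|B\|_2\le\sqrt2\mu$, and let $u$ solve \eqref{eq:lin} with $S_i=S_0+B_i$. For $\nu\in[0,\mu]$ put $E_i=e^{\nu(1+t_i)}$ and $M=|y|+\|g/E\|_2$, where $g/E=(g_i/E_i)_i$. Then $\|u/E\|_\infty\le2\rho M$, and there are $d_i\ge0$ with
\[
|u_i|\le|y|+\sum_{j\le i}w_j|g_j|+E_id_i,\qquad\|d\|_2\le C\mu^{-5}M .
\]
\end{proposition}

\begin{proof}
In this proof $r_i$, $\hat r_i$ and $F_{ij}$ are evaluated at $S_0$, and $\hat r_i^\dagger$ is the adjoint of $\hat r_i$. Put $\hat g_j=B_ju_j+g_j$ and $K=|y|+\|\hat g/E\|_2$. By \eqref{eq:voc} and \eqref{eq:F},
\[
u_i=r_iv_i+f_i,\qquad v_i=y+\sum_j\theta_{ij}w_j\hat r_j^\dagger\hat g_j,\qquad f_i=\sum_jw_jF_{ij}\hat g_j .
\]
Theorem~\ref{thm:causal} and \eqref{eq:transfer} give $\|f/E\|_\infty\le\varepsilon K$. Each $v_i/E_i$ is a combination of the fixed vectors $y$ and $w_j\hat r_j^\dagger\hat g_j/E_j$ with coefficients in $[0,1]$. The norms of these vectors sum to at most $\sqrt2K$. The triangle inequality and \eqref{eq:transfer} thus give $\|((r_i-\hat r_i)v_i/E_i)_i\|_2\le\sqrt2\varepsilon K$. Hence
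\[
u_i=\hat r_iv_i+\tilde f_i\qquad\text{with }\|\tilde f/E\|_2\le2\sqrt2\,\varepsilon K .
\]

Let $\hat v_i=y+\sum_{j\le i}w_j\hat r_j^\dagger\hat g_j$, so that $\hat v_0=y$, $v_i=\frac12(\hat v_{i-1}+\hat v_i)$ and
\[
\hat v_i-\hat v_{i-1}=w_i\,\hat r_i^\dagger B_i\hat r_i\,v_i+w_i\,\hat r_i^\dagger(B_i\tilde f_i+g_i).
\]
This is a midpoint step with the skew-adjoint matrix $\hat r_i^\dagger B_i\hat r_i$. Taking the real part of the inner product with $2v_i$ and using $|\hat r_i|\le1$, we find $|\hat v_i|\le|\hat v_{i-1}|+w_i|B_i\tilde f_i+g_i|$. Summation and the Cauchy--Schwarz inequality yield
\begin{equation}\label{eq:v}
|v_i|\le|y|+\sum_{j\le i}w_j|g_j|+4\mu\varepsilon KE_i\le(\sqrt2M+4\mu\varepsilon K)E_i .
\end{equation}
It follows that $\|u/E\|_\infty\le\sqrt2\rho M+5\rho\mu\varepsilon K$. On the other hand, $K\le M+\sqrt2\mu\|u/E\|_\infty$. Since $\mu^2\varepsilon\le C\mu^{-5}$, these two inequalities give $K\le C\mu M$ and $\|u/E\|_\infty\le2\rho M$ for large $s$. The last claim follows from $|u_i|\le|v_i|+|\tilde f_i|$ and \eqref{eq:v}, with $d_i=4\mu\varepsilon K+|\tilde f_i|/E_i$.
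\end{proof}

\section{Non-linear solvers for Gauss integrators}\label{sec:nonlinear}

Let $S(y)=\frac h2J(y)Q\in\mathfrak g_Q$. Given $X=(X_1,\dots,X_s)\in(\R^n)^s$, let $u\in\mathbb P_s$ solve the linear problem
\[
u(-1)=y_0,\qquad u'(t_i)=S(X_i)u_i\quad(i=1,\dots,s),
\]
and set $\Psi_h(X)=(u_1,\dots,u_s)$ and $\Phi_h(X)=u(1)$. By Lemma~\ref{lem:lin}, both maps are defined for all $X$ and $h$. The fixed points $Y$ of $\Psi_h$ are exactly the stage vectors of the Gauss integrator for \eqref{eq:poisson}, and the result of the step is $y_1=\Phi_h(Y)$.

\subsection{Fixed-point iteration}

The iteration of \cite{SMB} reads
\begin{equation}\label{eq:iter}
X^{(k+1)}=\Psi_h(X^{(k)}),\qquad x_{k+1}=\Phi_h(X^{(k)}),\qquad k=0,1,\dots
\end{equation}
For $s=1$ it is the Cayley iteration of \cite{MMF}, with $X^{(k)}=\frac12(y_0+x_k)$. Let $\mathcal M=\{X:\|X\|_2\le\sqrt2\|y_0\|_Q\}$. The following theorem is our main result. The energy identity in part (i) is known from \cite[Theorem~3.1]{SMB}.

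\begin{theorem}\label{thm:main}
Let $\rho$ be the absolute constant of Theorem~\ref{thm:internal}, let $s_0$ be a sufficiently large absolute constant, and let $(\gamma,\beta)$ be any of the pairs
\begin{align*}
&\text{\rm(a)}&&\gamma=\min_i\frac{\sqrt{2w_i}}{1-t_i^2},&&\beta=\max_i\sqrt{2/w_i}&&(s\ge1),\\
&\text{\rm(b)}&&\gamma=\frac2{5\rho},&&\beta=5\rho&&(s\ge1),\\
&\text{\rm(c)}&&\gamma=\log s-43\log\log s,&&\beta=2\rho&&(s\ge s_0).
\end{align*}
There is a norm $\|\cdot\|_*$ on $(\R^n)^s$, independent of $J$, $h$ and $y_0$, such that the following holds.
\begin{itemize}
\item[(i)] For all $X$ and $h>0$ we have $\|\Phi_h(X)\|_Q=\|y_0\|_Q$ and $\Psi_h(X)\in\mathcal M$.
\item[(ii)] Let $J(\cdot)Q$ have Lipschitz constant $L$ on $\R^n$ with respect to the $Q$-norm, and put $\lambda=hL\|y_0\|_Q$. Then $\|\Phi_h(X)-\Phi_h(\tilde X)\|_Q\le\lambda\|X-\tilde X\|_\infty$ for all $X,\tilde X$.
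\item[(iii)] If, in addition, $\lambda\le\gamma$, then for all $X,\tilde X\in\mathcal M$,
\[
\|\Psi_h(X)\|_\infty\le\beta\|y_0\|_Q,\qquad\|\Psi_h(X)-\Psi_h(\tilde X)\|_*\le\frac\lambda\gamma\,\|X-\tilde X\|_* .
\]
\item[(iv)] If, moreover, $\lambda<\gamma$, then the Gauss equations have exactly one solution $Y$, and the iterates \eqref{eq:iter} satisfy $X^{(k)}\to Y$ and $x_k\to y_1$ for every $X^{(0)}\in(\R^n)^s$.
\end{itemize}
\end{theorem}

\begin{proof}
Part (i) is Lemma~\ref{lem:lin}(ii). The case $y_0=0$ is trivial, so after rescaling $y$ we may assume $|y_0|=1$. Then $S$ has Lipschitz constant $\ell=\lambda/2$. Let $u,\tilde u$ be the polynomials belonging to $X,\tilde X$. Their difference $\delta=u-\tilde u$ solves \eqref{eq:lin} with $y=0$, $S_i=S(X_i)$ and
\begin{equation}\label{eq:g}
g_i=(S(X_i)-S(\tilde X_i))\tilde u_i,\qquad|g_i|\le\ell\,|X_i-\tilde X_i|\,|\tilde u_i| .
\end{equation}
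Since $\|\tilde u\|_2\le\sqrt2$, Lemma~\ref{lem:lin}(iii) gives (ii). Part (iv) follows from (i)--(iii) and Banach's theorem on the closed set $\mathcal M$, which contains $X^{(1)}$ and every fixed point. It remains to prove (iii). We put $S_0=S(0)$ and $B_i=S(X_i)-S_0$, so that $\|B\|_2\le\sqrt2\ell$ for $X\in\mathcal M$.

\emph{Cases (a) and (b).} Let $\|Z\|_*=\|(Z_i/(1+t_i))_i\|_2$. Lemma~\ref{lem:lin}(i) and \eqref{eq:g} give
\begin{equation}\label{eq:dekker}
\|\delta\|_*\le\ell\max_i\big((1-t_i^2)|\tilde u_i|\big)\,\|X-\tilde X\|_* .
\end{equation}
By (i) we have $|u_i|,|\tilde u_i|\le\sqrt{2/w_i}$, which settles (a).

For (b) we use $R(z)=R(z-\frac14)(I+\frac14R(z))$ with $z\in\ii\R$. By Lemma~\ref{lem:G} and Lemma~\ref{lem:lin}(i), $R(z)$ has norm at most $\sqrt2\rho\cdot2$ as a map from $\|\cdot\|_2$ to $\|\cdot\|_\infty$. In other words, $\sum_jw_j|G_{ij}(z)|^2\le8\rho^2$. Now \eqref{eq:voc} and \eqref{eq:transfer} show that
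\[
\|u\|_\infty\le\rho+2\sqrt2\rho\,\|B\|_2\|u\|_\infty\le\rho+2\rho\lambda\|u\|_\infty\le\rho+\tfrac45\|u\|_\infty .
\]
So $\|u\|_\infty\le5\rho$, and likewise for $\tilde u$. Then \eqref{eq:dekker} gives the factor $5\rho\ell=\lambda/\gamma$.

\emph{Case (c).} Take $\mu$ from \eqref{eq:mu}. For large $s$ we have $\gamma\le2(\mu-1)$, and hence $\ell\le\mu$. Proposition~\ref{prop:volterra} with $\nu=0$ and $g=0$ gives $\|u\|_\infty,\|\tilde u\|_\infty\le2\rho$ and
\begin{equation}\label{eq:ut}
|\tilde u_i|\le1+d_i,\qquad\|d\|_2\le C\mu^{-5}.
\end{equation}
Now let $E_i=e^{\mu(1+t_i)}$. The set
\[
\big\{Z:\ \|((|Z_i|/E_i-1)_+)_i\|_2\le\mu^{-3}\big\}
\]
is a compact, convex, symmetric neighborhood of $0$. We take it as the unit ball of $\|\cdot\|_*$. Put $\alpha=\|X-\tilde X\|_*$. Then $|X_j-\tilde X_j|\le\alpha E_j(1+d'_j)$ with $d_j'\ge0$ and $\|d'\|_2\le\mu^{-3}$. By \eqref{eq:g} and \eqref{eq:ut},
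\[
|g_j|\le\ell\alpha E_j(1+d_j+2\rho d'_j),\qquad\text{and so}\quad\|g/E\|_2\le C\ell\alpha .
\]
Applying Proposition~\ref{prop:classical}(i) to the level sets of $t\mapsto e^{\mu(t-t_i)}$ on $[-1,t_i]$ gives
\[
\sum_{j\le i}w_j\frac{E_j}{E_i}\le\int_0^1\Big(\frac{|\log x|}\mu+\frac Cs\Big)dx=\frac1\mu+\frac Cs .
\]
For large $s$ we therefore have
\[
\sum_{j\le i}w_j|g_j|\le\ell\alpha E_i\Big(\frac1\mu+\frac Cs+\frac C{\mu^3}\Big)\le\alpha'E_i,\qquad\text{where }\alpha'=\frac{\ell\alpha}{\mu-1}.
\]
Proposition~\ref{prop:volterra} with $\nu=\mu$ and $y=0$ now yields $|\delta_i|/E_i\le\alpha'+d''_i$. Here $\|d''\|_2\le C\mu^{-5}\ell\alpha\le\mu^{-3}\alpha'$ for large $s$. This means that $\|\delta\|_*\le\alpha'\le\lambda\alpha/\gamma$.
\end{proof}

Choice (a) is explicit and gives $\gamma=2$, $3/\sqrt2$ and $4/3$ for the integrators of order two, four and six, but it tends to zero as $s\to\infty$. Choice (b) is independent of the order, and choice (c) grows with it. The bound on the stages in (iii) allows us to localize the Lipschitz condition.

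\begin{corollary}\label{cor:local}
Let $(\gamma,\beta)$ be as in Theorem~\ref{thm:main}. Assume that $J(\cdot)Q$ has Lipschitz constant $L$ on the ball $\mathcal B=\{y:\|y\|_Q\le\beta\|y_0\|_Q\}$ and that $hL\|y_0\|_Q<\gamma$. Then the Gauss equations have exactly one solution with all stages in $\mathcal B$. Iteration \eqref{eq:iter}, with the arguments of $J$ projected radially onto $\mathcal B$, preserves the energy and converges to this solution from every starting vector. In case {\rm(a)} the projection may be omitted.
\end{corollary}

\begin{proof}
The projection $\pi$ onto $\mathcal B$ is non-expansive, so Theorem~\ref{thm:main} applies to $J\circ\pi$. By part (iii), the stages of the resulting fixed point lie in $\mathcal B$, where $J\circ\pi=J$. In case (a) we have $\mathcal M\subset\mathcal B^s$, so the unprojected iterates stay in $\mathcal B^s$ from the first step on.
\end{proof}

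For $s=1$, case (a) has $\gamma=2$ and $\beta=1$, and we recover the convergence statement of \cite[Theorem~7]{MMF}. In cases (b) and (c), the radius of $\mathcal B$ does not depend on $s$.

\subsection{Sharpness of the step size restriction}

The non-causal entries of $G$ are small, but they feed information from the end of the step back to its beginning. Once the growth factor $e^\lambda$ is somewhat larger than $s$, this can produce a second solution.

\begin{lemma}\label{lem:sign}
For $i<j$ we have $G_{ij}(0)/(W_iW_j)\ge cs^{-2}$.
\end{lemma}

\begin{proof}
Equation \eqref{eq:qode} says that $\frac d{dz}(e^{z(1-t_i)}q_i/a)=-W_ie^{z(1-t_i)}/(za)$. We integrate from $-\infty$ to $-\tau<0$ and use \eqref{eq:a}. Since $\Theta(\zeta)/\Theta(\tau)\ge(\tau/\zeta)^s$ for $\zeta\ge\tau$, we obtain
\[
\frac{q_i(-\tau)}{W_i}=\int_\tau^\infty e^{-(\zeta-\tau)(1-t_i)}\frac{\Theta(\zeta)}{\Theta(\tau)}\frac{d\zeta}\zeta
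\ge\int_0^\infty\frac{e^{-2\tau x}\,dx}{(1+x)^{s+1}}\ge\frac1{2\tau+s+1}.
\]
Next we integrate \eqref{eq:Gode} over the negative real axis. As $W_{j^*}=(-1)^{s-1}W_j$, this gives
\[
\frac{G_{ij}(0)}{W_iW_j}\ge\frac12\int_0^\infty\frac{e^{-2\tau}\,d\tau}{(2\tau+s+1)^2}\ge cs^{-2}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:sharp}
Let $s=1$ and $\lambda>2$, or let $s$ be sufficiently large and $\lambda\ge\log s+5\log\log s$. For every $h>0$ there is a system \eqref{eq:poisson} with $n=4$, $Q=I$, $\|y_0\|_Q=1$ and $J$ globally Lipschitz with constant $L=\lambda/h$, whose Gauss equations have two solutions with different values $y_1$.
\end{theorem}

\begin{proof}
Put $\ell=\lambda/2$. We first construct an $\R^2$-valued $u\in\mathbb P_s$ with
\begin{equation}\label{eq:u}
u(-1)=0,\qquad u(1)\ne0,\qquad|u'(t_i)|<\ell|u_i|\quad(i=1,\dots,s).
\end{equation}
For $s=1$ take $u=(1+t,0)$. For large $s$ let $\nu=\frac12\log s+2\log\log s$, so that $\nu+2\le\ell$. With $x=\nu(1+t)$, put $v=\sum_{k=2}^sx^k/k!$. Then $0\le v'\le\nu(v+x)$ on $[-1,1]$, and $v\ge\frac12e^x$ on $[0,1]$ for large $s$. Let
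\[
M=\tfrac12e^{2\nu-2},\qquad\mathcal J=\{j:1-2/\nu\le t_j\le1-1/\nu\}.
\]
Define $\psi\in\mathbb P_s$ by $\psi(-1)=0$, $\psi'(t_j)=M\operatorname{sign}W_j$ for $j\in\mathcal J$, and $\psi'(t_j)=0$ otherwise. Then $|\psi'(t_i)|\le v_i$ for all $i$, so $u=(v,\psi)$ satisfies
\[
|u'(t_i)|\le(\nu+1)|u_i|+\nu^2(1+t_i).
\]
As $v(1)>0$, \eqref{eq:u} follows once we show $|u_i|>\nu^2(1+t_i)$. For $t_i\ge0$ this holds because $v_i\ge\frac12e^\nu$. For $t_i<0$ we use Proposition~\ref{prop:classical}(i), which gives $W_j^2\ge cs(1-t_j^2)$ for all $j$ and $\sum_{j\in\mathcal J}w_j\ge1/(2\nu)$. Since $M\ge cs\nu^4$, Lemma~\ref{lem:sign} yields, for large $s$,
\[
|\psi_i|\ge\frac{cM}{s^2}|W_i|\sum_{j\in\mathcal J}w_j|W_j|\ge\frac{cM}{s\,\nu^{3/2}}\sqrt{1+t_i}\ge c\,\nu^{5/2}\sqrt{1+t_i}>\nu^2(1+t_i).
\]

We now build the system. Let $y_0=e_1$, and regard $u$ as taking values in $\operatorname{span}\{e_3,e_4\}\subset\R^4$. For $f\perp e_1$, the matrix $\Omega(f)=fe_1^T-e_1f^T$ is skew-symmetric and has norm $|f|$. For $\eta>0$, let $y^\pm$ solve \eqref{eq:lin} with $y=e_1$, $g=0$ and $S_i=\Omega(\eta e_2\pm\eta^2u'(t_i))$. By reflection symmetry, $y^+$ and $y^-$ have the same first two components. As $\eta\to0$, the first component tends to $1$, and the equations for the other components then give
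\[
y^\pm(t)=(1+o(1))e_1+\eta(1+t+o(1))e_2\pm\eta^2(u(t)+o(1)).
\]
For small $\eta$, the $2s$ points $y_i^\pm$ are distinct. Define $f(y_i^\pm)=\pm\eta^2u'(t_i)$. The difference quotient of $f$ between $y_i^+$ and $y_i^-$ tends to $|u'(t_i)|/|u_i|<\ell$. Between points with different indices it is $\mathcal O(\eta)$. So $f$ has Lipschitz constant $\ell$ for small $\eta$. By Kirszbraun's theorem \cite{Kirszbraun}, it extends to a map $\R^4\to\operatorname{span}\{e_3,e_4\}$ with the same Lipschitz constant. Then $J(y)=\frac2h\Omega(\eta e_2+f(y))$ has Lipschitz constant $\lambda/h$. Both $y^+$ and $y^-$ solve its collocation equations, and $y^+(1)\ne y^-(1)$ for small $\eta$.
\end{proof}

Each of the two solutions is a stationary point of \eqref{eq:iter}. Theorems~\ref{thm:main} and~\ref{thm:sharp} therefore give the statement announced in the introduction.

\begin{corollary}
We have $\Lambda_1=2$ and $\Lambda_s\ge2/(5\rho)$ for all $s$, and \eqref{eq:main} holds for all sufficiently large $s$. The same statements hold for the largest bound on $hL\|y_0\|_Q$ that guarantees unique solvability of the Gauss equations for all systems \eqref{eq:poisson} with globally $L$-Lipschitz $J(\cdot)Q$.
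\end{corollary}

\subsection{Inner iterations and Newton-like methods}

For $s>1$, an evaluation of $\Phi_h$ involves several matrices $S_i=S(X_i)$, which need not commute. It is then no longer the action of a matrix function, so the $Q$-Arnoldi approximation of \cite{MMF} does not apply directly. The projection behind it still does.

\begin{proposition}
Let $\mathcal V\subset\R^n$ be a subspace containing $y_0$, with $Q$-orthogonal projector $\Pi$. Let $\tilde u$ solve \eqref{eq:lin} with $y=y_0$, $g=0$ and the matrices $\Pi S_i\Pi$, and put $f_i=(I-\Pi)S_i\tilde u_i$. Then
\[
\|\tilde u(1)\|_Q=\|y_0\|_Q,\qquad(\tilde u_i)_i\in\mathcal M,\qquad\|\Phi_h(X)-\tilde u(1)\|_Q\le\sqrt2\|f\|_2 .
\]
\end{proposition}

\begin{proof}
Since $\Pi S_i\Pi\in\mathfrak g_Q$, the first two claims follow from Lemma~\ref{lem:lin}(ii). The polynomial $\tilde u$ takes values in $\mathcal V$. Its error therefore solves \eqref{eq:lin} with the matrices $S_i$, $y=0$ and $g=f$, and Lemma~\ref{lem:lin}(iii) applies.
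\end{proof}

Starting from $\mathcal V=\operatorname{span}\{y_0\}$ and repeatedly adjoining the residuals $f_i$ gives an inner iteration that preserves the energy, has a computable error bound, and is exact after at most $n$ steps. If all $S_i$ coincide, the subspaces are Krylov spaces and the iterates are those of \cite[Theorem~6]{MMF}. Theorem~\ref{thm:main}(iv) itself refers to exact evaluations of $\Psi_h$.

The Cayley iterates that \cite{MMF} attaches to Newton-like methods also extend to all orders. Suppose that $J(\cdot)Q$ is globally $L$-Lipschitz and that some method produces stage vectors $X^{(k)}$ converging to a fixed point $Y$. By Theorem~\ref{thm:main}(i) and (ii), the vectors $\Phi_h(X^{(k)})$ have the exact energy, and their errors are at most $\lambda\|X^{(k)}-Y\|_\infty$. They thus inherit the R-order of convergence of the method, with a constant independent of $s$.

\section{Conclusion}

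For Poisson systems with a positive definite quadratic Hamiltonian and a Lipschitz continuous structure matrix, freezing that matrix gives a globally convergent, energy-preserving solver for Gauss integrators of every order, provided that $hL\|y_0\|_Q<\Lambda_s$. The threshold $\Lambda_s$ is independent of the dimension and the stiffness, stays away from zero, and equals $\log s+\mathcal O(\log\log s)$. In the worst case over this class, and to leading order, the iteration converges for as long as the collocation equations are guaranteed to have a unique solution. We have not computed $\rho$ or optimized the coefficients of $\log\log s$, and the exact value of $\Lambda_s$ for $s\ge2$ remains open.

\end{document}
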